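# Convergence and Non-Convergence of Projection Pursuit Density Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection pursuit density approximation builds a density as a product of ridge functions. Each step corrects the one-dimensional marginal that is furthest from the target in Kullback–Leibler (KL) divergence. Huber (1985) established weak convergence and left convergence in KL divergence open. We show that the latter can fail. For every $\varepsilon>0$, there are compactly supported target and initial densities on the plane, at finite divergence, for which the best direction is unique at every step and the algorithm never removes more than an $\varepsilon$ fraction of the initial divergence. We also show how to prevent the failure. If the $n$th multiplier is capped at $H_n$, where $\sum_n 1/(n\log H_n)=\infty$, the divergence tends to zero in every dimension whenever it is initially finite. Polynomial caps therefore suffice, whereas caps $\exp(n^\varepsilon)$ do not. On the torus, no cap is needed for densities bounded above and below.

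## 1 Introduction

Many density learners grow a product of experts one factor at a time. They find a feature on which model and data disagree, and multiply the model by a factor that removes the disagreement (Della Pietra et al., 1997; Zhu et al., 1997). An early method of this kind is projection pursuit density estimation (Friedman et al., 1984), whose features are all functions of all linear projections. We ask whether its population version minimizes the log loss.

### 1.1 Prior Art

**Projection Pursuit.** Huber (1985) studied the population versions of projection pursuit regression and density estimation. For regression he conjectured strong convergence, and Jones (1987) proved it for every square-integrable target. For densities, Huber showed that the largest marginal divergence tends to zero, which gives weak convergence. He left convergence of the full divergence open, expecting it under regularity conditions. To our knowledge, the density analogue of Jones's theorem has been neither proved nor disproved.

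**Iterative Proportional Fitting.** Each step is an information projection in the sense of Csiszár (1975). Rüschendorf (1995) and Nutz and Wiesel (2023) prove convergence of alternating projections onto two fixed marginals under conditions on the reference measure. A recent preprint (arXiv:2612.50181) treats integrable costs. Projection pursuit instead chooses adaptively from a continuum of marginals, so these results do not apply.

**Boosting and Greedy Approximation.** Zhang and Yu (2005) prove convergence of boosting with step-size bounds that are square-summable but not summable. Ganichev and Kalton (2003) prove convergence of a gradient-based greedy rule in $L_p$, and Livshits (2003) constructs a divergent greedy expansion in a smooth Banach space. Temlyakov (2025) surveys the area. In our problem, a step optimizes over an entire unbounded ridge function. Moreover, a counterexample cannot choose its dictionary, because every direction is always available.

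### 1.2 Motivation and Challenges

Weak convergence does not control the likelihood of a density model. A small region can carry substantial log loss while barely affecting any marginal.

A positive result must handle the fact that a small marginal divergence does not bound the marginal density ratio. A negative result must control all directions at all times, including those arbitrarily close to the intended maximizer. We are led to the following question:

> *Does greedy marginal fitting drive every finite initial KL divergence to zero, and if not, what restriction on its steps restores convergence?*

### 1.3 Main Contribution

We answer the first part negatively and give a mild restriction for the second.

1. *A counterexample to the exact algorithm.* The analogue of Jones's theorem is false in every dimension $d\ge2$. In the plane, the failure involves neither ties nor approximate maximization (cf. Theorem 7).

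2. *Convergence without regularity.* Polynomial caps on the multipliers restore convergence for every target and initialization at finite divergence. This includes the customary Gaussian initialization (cf. Theorem 1).

3. *Convergence without caps for periodic densities.* On the torus, the original algorithm converges whenever the target and initialization are bounded above and below (cf. Theorem 2).

Our counterexample uses an irregular target and an irregular initialization. We do not resolve the uncapped algorithm on $\mathbb R^d$ from a Gaussian start.

**Notation.** For an integrable function $\rho$ and a unit vector $a$, let $\rho_a$ be the density of the image of $\rho(x)\,dx$ under $x\mapsto a\cdot x$. Directions are identified up to sign. For nonnegative $p,q$, write
$$D(p\|q):=\int\Big(p\log\frac pq-p+q\Big).$$
We use the same notation for numbers and for weights on a countable set. For probability densities, $D=\mathrm{KL}$. The functional $D$ is homogeneous, decreases under marginalization, and is weakly lower semicontinuous. It is also *subadditive*: $D(\sum p_i\|\sum q_i)\le\sum D(p_i\|q_i)$. Constants $C,c>0$ may vary from line to line.

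## 2 Problem Setup

Let $f$ and $g_0$ be probability densities on $\mathbb R^d$ with $D(f\|g_0)<\infty$.

### 2.1 Greedy Marginal Fitting

Step $n$ selects a direction $a_n$ and sets
$$g_n(x):=g_{n-1}(x)\,h_n(a_n\cdot x),\qquad h_n:=\frac{f_{a_n}}{g_{n-1,a_n}},\tag{1}$$
with $0/0:=1$. This reduces the divergence by $D(f_{a_n}\|g_{n-1,a_n})$. The *exact algorithm* chooses $a_n$ to maximize this reduction.

### 2.2 Capped Multipliers

Given caps $e\le H_1\le H_2\le\cdots\le\infty$, replace the multiplier in (1) by
$$h_n:=\min\{H_n,\ f_{a_n}/g_{n-1,a_n}\}.$$
Let $\operatorname{gain}_H(g,a)$ be the decrease in $D(f\|g)$ from one step in direction $a$ with cap $H$. We allow approximate maximization: for a fixed $\tau\in(0,1]$,
$$\operatorname{gain}_{H_n}(g_{n-1},a_n)\ge\tau\sup_a\operatorname{gain}_{H_n}(g_{n-1},a).\tag{2}$$
A capped iterate may have mass below one. Normalizing the output can only help, since $\mathrm{KL}(f\|g_n/\!\int g_n)\le D(f\|g_n)$.

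## 3 Convergence in Relative Entropy

### 3.1 Capped Multipliers on Euclidean Space

**Theorem 1 (Convergence with caps).** *Suppose the caps are finite and*
$$\sum_{n\ge1}\frac1{n\log H_n}=\infty.\tag{3}$$
*Then every run satisfying (2) has $D(f\|g_n)\to0$.*

Capping cannot increase the gain in any direction. Hence the theorem also covers every uncapped run whose multipliers happen to satisfy $h_n\le H_n$.

**Proof Idea.** Following Jones (1987), we pair the current error with all earlier updates, at times when the gain is unusually small. We split each marginal according to whether $g_{n,a}\le2f_a$. Where this holds, quadratic estimates apply. The remaining set has little mass, and the cap limits its contribution. Localizing by a density ratio is a standard route to KL bounds (Wong and Shen, 1995). Appendix A gives the proof.

### 3.2 Periodic Densities

On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the directions are the primitive integer vectors and the projections are $a\cdot x\bmod1$.

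**Theorem 2 (Convergence without caps).** *Suppose $f$ and $g_0$ are densities on $\mathbb T^d$, bounded above and below by positive constants. Then every uncapped run satisfying (2) has $D(f\|g_n)\to0$.*

**Proof Idea.** Distinct projections are independent under the uniform law. Conditional Jensen's inequality then bounds the accumulated multiplier in each direction, and this bound replaces the cap. Zhu (2026) similarly combines density-ratio localization with a conditional Jensen bound for diffusion samplers. Appendix A gives the proof.

## 4 From Discrete Programs to a Planar Counterexample

We first construct a stalling sequence of updates on a countable set. We then realize it with planar marginals and force the exact algorithm to follow it.

### 4.1 A Discrete Program That Stalls

**Definition 3 (Program).** Let $Z$ be a countable set of *atoms*. Let $p\ge0$ and $q_0>0$ be weights on $Z$ with equal finite totals and $D(p\|q_0)<\infty$. A *program* specifies, for each step $n\ge1$, at most eight disjoint finite *cells*. Step $n$ multiplies $q_{n-1}$ by $p(A)/q_{n-1}(A)$ on each of its cells $A$ and leaves the other atoms unchanged. The result is $q_n$.

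A set is *balanced* if its current weight equals its $p$-weight. Let $Z_n$ be the set of *live* atoms, namely those lying in a cell of some step $j\ge n$. We require:

- **(P1)** The union of the cells of step $n$ is balanced under $q_{n-1}$.
- **(P2)** Every atom occurs in a finite, nonempty set of steps, and forms a singleton cell in the last of them.
- **(P3)** $q_{n-1}>0$ on $Z_n$.

Thus $q_{n-1}=p$ outside $Z_n$, and $Z_n$ is balanced. Let the *color* $c_j(z)$ be the index of the cell of step $j$ containing $z$, or $0$ if there is none. The gain that step $j$ offers at time $n$ is
$$G_n(j):=\sum_{c}D\big(p(A_c)\,\|\,q_{n-1}(A_c)\big),\qquad A_c:=\{z\in Z_n:c_j(z)=c\}.$$

**Lemma 4 (Stalling program).** *For every $\varepsilon\in(0,1)$, there are a program and numbers $\gamma_n>0$ such that:*

*(a) $D(p\|q_0)\ge1$, $G_n(n)\le\gamma_n$, and $\sum_n\gamma_n\le\varepsilon/2$;*

*(b) for every $n$,*
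$$\sup_{j\ne n}\big[G_n(j)+\gamma_j\mathbf 1\{j>n\}\big]<G_n(n)+\gamma_n;$$

*(c) the multipliers of step $n$ are at most $\exp(n^\varepsilon)$.*

**Proof Idea.** At stage $k$, a set of mass about $2^{-k}$ is underweighted by a factor of about $\exp(-2^k)$. Two nearly balanced partitions move this deficit to a set with half the mass and twice the logarithmic depth. A negligible set sinks with it. We lift that set by an enormous multiplier and load it with the missing mass, which conceals the new deficit from the old partitions. These last operations act on thin slices, so no single step offers much gain. See Appendix B.1.

### 4.2 Realization by Planar Marginals

Fix $a_j:=(\cos2^{-j},\sin2^{-j})$ and pairwise disjoint open arcs $V_j\ni a_j$, for $j\ge1$.

**Lemma 5 (Prescribed partitions as marginals).** *Given a program and numbers $\theta_n>0$, there are probability densities $(\mu_z)_{z\in Z}$ on the unit disc with the following properties.*

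*(a) If $c_j(z)\ne c_j(z')$, then $\mu_{z,a_j}$ and $\mu_{z',a_j}$ are mutually singular.*

*(b) If $z,z'\in Z_j$ and $c_j(z)=c_j(z')$, then $\mu_{z,a_j}=\mu_{z',a_j}$.*

*(c) If $z,z'\in Z_n$, then $\|\mu_{z,a}-\mu_{z',a}\|_1\le\theta_n$, unless $a\in V_j$ for some $j$ with $c_j(z)\ne c_j(z')$.*

*Proof:* See Appendix B.2.

Falconer (1986) prescribes the projections of a set in almost every direction. Here we need exact identities in selected directions and estimates in all the others. Define
$$f^\circ:=\sum_zp(z)\mu_z,\qquad g^\circ_n:=\sum_zq_n(z)\mu_z,\qquad\Gamma_n(a):=D(f^\circ_a\|g^\circ_{n-1,a}).$$

**Proposition 6 (Realized program).** *Given a program and numbers $\epsilon_n>0$, the densities $\mu_z$ can be chosen so that:*

*(a) $D(f^\circ\|g_0^\circ)=D(p\|q_0)$, the update (1) in direction $a_n$ maps $g^\circ_{n-1}$ to $g^\circ_n$, and $\Gamma_n(a_n)=G_n(n)$;*

*(b) $\Gamma_n(a)\le G_n(j)+\epsilon_n$ on $V_j$, and $\Gamma_n(a)\le\epsilon_n$ outside all the arcs;*

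*(c) $\limsup_{a\to a_n}\Gamma_n(a)\le\Gamma_n(a_n)$.*

*Proof:* See Appendix B.3.

### 4.3 Failure of the Exact Algorithm

**Theorem 7 (Non-convergence).** *For every $\varepsilon\in(0,1)$, there are compactly supported probability densities $f,g_0$ on $\mathbb R^2$, with $0<\mathrm{KL}(f\|g_0)<\infty$, such that the exact algorithm has a unique best direction at every step and*
$$\mathrm{KL}(f\|g_n)\ge(1-\varepsilon)\,\mathrm{KL}(f\|g_0)\qquad\text{for all }n.$$
*Moreover, $h_n\le\exp(n^\varepsilon)$. The same run therefore occurs with caps $H_n=\exp(n^\varepsilon)$.*

**Proof Idea.** We add to the realized program one small *marker* for each step. The $n$th marker offers an extra gain $\gamma_n$ in direction $a_n$, and is fitted exactly once that direction is used. Lemma 4(b) then enforces the intended order. Each marker oscillates at infinitely many scales, so tilting away from $a_n$ loses more than the other components can gain. See Appendix B.4.

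**Remark (Higher dimensions).** For $d>2$, multiply $f$ and $g_0$ by a common density on $\mathbb R^{d-2}$. Each projection is then a multiple of a planar projection plus independent noise. By data processing, $(a_n,0)$ remains a best direction, so the same non-convergent run exists.

## 5 Discussion

Finite initial divergence does not guarantee convergence of projection pursuit density approximation in log loss. Every failure requires multipliers that exceed all polynomial bounds in the step number, and capping them restores convergence.

Three questions remain. Our densities vanish on infinitely many families of thin strips, so the uncapped algorithm may still converge from a Gaussian start. Our example converges in total variation, and we do not know whether that can fail. Finally, there is a gap between the caps allowed by (3) and those excluded by Theorem 7.

# Appendix

## A Proofs of Theorems 1 and 2

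Write $\psi_j:=\log h_j$, viewed either on the line or as a ridge function. In both theorems, each $\psi_j$ is bounded above. Let $\delta_j$ be the gain of step $j$, so that $\sum_j\delta_j\le D_0:=D(f\|g_0)$.

### A.1 One-Step Estimates

With $r=g_a/f_a$,
$$\operatorname{gain}_H(g,a)=\int f_a\,\phi_H(r)+\int_{\{f_a=0\}}g_a,\qquad\phi_H(r):=\sup_{0<h\le H}\{\log h+r(1-h)\}.$$
We have $\phi_H(r)=r-1-\log r$ for $r\ge1/H$, and $\phi_H$ is decreasing on $[0,1]$. Hence $\delta_j\ge\int f\,(e^{-\psi_j}-1+\psi_j)$. The function $e^{-t}-1+t$ dominates both $\min(t,1)^2/e$ and $(t-1)_+$, so
$$\int f\min(\psi_j,1)^2\le e\,\delta_j,\qquad\int f\,(\psi_j-1)_+\le\delta_j.\tag{4}$$

For $H\ge e$, we also have $\phi_H(r)\ge c(r-1)^2$ on $[0,2]$ and $\phi_H(r)\ge cr$ on $[2,\infty)$. Put $B_{n,a}:=\{g_{n,a}>2f_a\}$. By (2), for every $a$,
$$\int_{B_{n,a}^c}\frac{(g_{n,a}-f_a)^2}{f_a}+\int_{B_{n,a}}g_{n,a}\le C\delta_{n+1},\tag{5}$$
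where the first integral is restricted to $\{f_a>0\}$ and $C$ depends only on $\tau$. Thus all marginals converge in $L^1$. The Fourier transforms converge pointwise, and $g_n\to f$ weakly.

### A.2 A Localized Comparison

For $J<n$, expanding the divergences gives
$$D(g_n\|g_J)=\sum_{j=J+1}^n\Big[\delta_j+\int(g_{n,a_j}-f_{a_j})\,\psi_j\Big].$$
Outside $B_{n,a_j}$ we have $|g_{n,a_j}-f_{a_j}|\le f_{a_j}$. Write $\psi_j=\min(\psi_j,1)+(\psi_j-1)_+$. By Cauchy–Schwarz, (4) and (5), this region contributes at most $C\sqrt{\delta_j\delta_{n+1}}+\delta_j$ to the integral. Therefore
$$D(g_n\|g_J)\le2\sum_{j>J}\delta_j+C\sqrt{D_0\,n\delta_{n+1}}+T_{J,n},\qquad T_{J,n}:=\sum_{j=J+1}^n\int_{B_{n,a_j}}(g_{n,a_j}-f_{a_j})\psi_j.$$
Suppose that $n\delta_{n+1}\to0$ and $\limsup T_{J,n}\le0$ along a subsequence. Weak lower semicontinuity then yields
$$D(f\|g_J)\le2\sum_{j>J}\delta_j.\tag{6}$$
The right side tends to zero as $J\to\infty$. It therefore suffices to find such a subsequence for each $J$.

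### A.3 Proof of Theorem 1

On $B_{n,a_j}$ we have $0<g_{n,a_j}-f_{a_j}\le g_{n,a_j}$ and $\psi_j\le\log H_n$. By (5), $T_{J,n}\le Cn\delta_{n+1}\log H_n$. Since $\sum\delta_n<\infty$, condition (3) forces $\liminf_n n\delta_{n+1}\log H_n=0$. This gives (6). ∎

### A.4 Proof of Theorem 2

By induction, each $g_n$ is bounded above and below. Let $\Psi_n:=\log(g_n/g_0)$ and $\Phi_{n,a}:=\sum_{j\le n:\,a_j=a}\psi_j$. Write $\mathbb E$ for expectation under the uniform law.

Since $\int f\,(\log(f/g_m))_+\le D_0+1$, the bounds on $f$ and $g_0$ give $\mathbb E\Psi_m\ge-C$ uniformly in $m$. Conditional Jensen's inequality and pairwise independence of the projections imply
$$g_{m,a}\ge c\exp\big(\mathbb E[\Psi_m\mid a\cdot x]\big)=c\exp\big(\Phi_{m,a}-\mathbb E\Phi_{m,a}+\mathbb E\Psi_m\big).$$
For a direction $a$ used by time $n$, let $m\le n$ be its last use. Then $g_{m,a}=f_a\le C$ and $\Phi_{n,a}=\Phi_{m,a}$. Hence $\Phi_{n,a}-\mathbb E\Phi_{n,a}\le C$.

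The functions $\Phi_{J,a}$ are bounded by a constant depending on $J$, and (4) gives $\mathbb E\psi_j\le C$. Consequently,
$$\Phi_{n,a}-\Phi_{J,a}\le C_J+C\,\#\{j\in(J,n]:a_j=a\}.$$
Group the terms of $T_{J,n}$ by direction and apply (5). This gives $T_{J,n}\le C_J\,n\delta_{n+1}$. Summability implies $\liminf_n n\delta_{n+1}=0$, and (6) follows. ∎

## B Proofs of Lemmas 4 and 5, Proposition 6, and Theorem 7

### B.1 Proof of Lemma 4

The program has stages $k\ge k_0$, where $k_0$ is large. Implicit constants are absolute, and $o(1)$ refers to $k\to\infty$. We write $q$ for the current weights.

*Step 1: atoms and weights.* Set
$$M_k:=(k!)^2,\qquad\eta_k:=\frac{k^22^k}{M_k},\qquad\zeta_k:=e^{-k^2},$$
$$m_{k_0}:=2^{-k_0},\qquad2m_{k+1}:=(e^{-\eta_k}-\zeta_k)\,m_k.$$
Then $2^{-k-1}\le m_k\le2^{-k}$ and $\zeta_kM_k\to0$.

*Block* $k$ consists of seven groups. Each group divides its weights equally among its atoms.

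| Groups | Atoms per group | $p$-weight per group | $q_0$-weight per group |
|---|---|---|---|
| $X_k^0,X_k^1$ | $M_k$ | $m_k$ | $\zeta_km_k$ |
| $W_k^0,W_k^1,W_k^2$ | $M_k$ | $0$ | chosen in Step 2 |
| $U_k$ | $M_{k+1}$ | $\zeta_km_k$ | $\zeta_km_k$ |
| $Y_k$ | $M_{k+1}$ | chosen in Step 3 | $\zeta_k^2m_k$ |

The one exception is $q_0(X_{k_0}^i):=\exp(-2^{k_0})m_{k_0}$. The deferred weights are chosen before any step uses them, so the definition is not circular.

In stage $k$, *slice* $\ell$ of a group means the $\ell$th of its $M_k$ consecutive equal parts. Each stage has a transfer phase, a reset phase, and a release phase.

*Step 2: the transfer phase.* Suppose stage $k$ begins with $q(X_k^i)=e^{-d_k}m_k$, where $2^{k-1}\le d_k\le2^k$. Put
$$L_0:=X_k^0,\qquad L_1:=X_k^1,\qquad L_2:=X_{k+1}^0\cup X_{k+1}^1\cup U_k.$$
Their $p$-weights are $m_k$, $m_k$ and $e^{-\eta_k}m_k$. Define $q_0(W_k^i):=p(L_i)-q(L_i)$, using the weights at the start of the stage.

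A *straight* step has the three cells $L_i\cup W_k^i$. A *shifted* step has the cells $L_i\cup W_k^{i+1}$, with indices modulo 3. The straight cells are initially balanced. Perform
$$N_k:=\lfloor(d_k-2k^2)/\eta_k\rfloor\asymp M_k/k^2$$
rounds, each consisting of a shifted step followed by a straight step. All these steps satisfy (P1).

A shifted step multiplies $L_i$ by
$$\frac{p(L_i)}{p(L_{i+1})-q(L_{i+1})+q(L_i)}.$$
A straight step has the same formula with $i-1$ in place of $i+1$. As long as all $q(L_i)\le3\zeta_km_k$, a round therefore multiplies $L_0$ and $L_1$ by $e^{\eta_k+O(\zeta_k)}$, and $L_2$ by $e^{-2\eta_k+O(\zeta_k)}$.

Initially $q(L_2)\le2\zeta_km_k$, and the accumulated error in the exponents is $O(N_k\zeta_k)=o(1)$. The bound $3\zeta_km_k$ thus persists by induction. At the end of the phase,
$$q(X_k^i)=e^{-2k^2+o(1)}m_k,\qquad q(U_k)\ge\exp(-2^{k+1})\,p(U_k),$$
$$d_{k+1}=(k+1)^2+2d_k-4k^2+o(1)\in[2d_k-4k^2,\ 2d_k].$$
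Since $d_{k_0}=2^{k_0}$ and $\sum_{k\ge k_0}4k^22^{-k-1}\le1/2$, the assumed range for $d_k$ holds at every stage.

*Step 3: the reset and release phases.* Using the weights at the end of the transfer phase, set
$$p(Y_k):=q_0(Y_k)+2m_{k+1}-q(X^0_{k+1}\cup X^1_{k+1})=p(L_2)(1+O(\zeta_k)).$$
The union of the transfer cells is balanced, so this choice balances block $k$ and each of its slices.

The *reset phase* has steps $\ell=1,\dots,M_k$. Step $\ell$ has two cells: slice $\ell$ of $U_k$, and the rest of slice $\ell$ of block $k$. It restores $q=p$ on the first cell and multiplies the second by $1+O(\zeta_k)$.

The *release phase* also has steps $\ell=1,\dots,M_k$. The cells of step $\ell$ are:

- the union of slice $\ell$ of $U_k$ and slice $\ell$ of $Y_k$;
- as singletons, atom $\ell$ of each of $X_k^0,X_k^1,W_k^0,W_k^1,W_k^2$;
- if $k>k_0$, as singletons, atom $\ell$ of $U_{k-1}$ and atom $\ell$ of $Y_{k-1}$.

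The last two atoms form a balanced pair because of the preceding release phase, so (P1) holds. Just before release, $q(Y_k)/q(U_k)\asymp\zeta_k$. After release, therefore,
$$q(U_k)=p(L_2)(1+O(\zeta_k)),\qquad q(Y_k)\asymp\zeta_km_k.\tag{7}$$

Every atom last occurs as a singleton in a release phase, and zero multipliers occur only at such last occurrences. This gives (P2) and (P3).

The total $q$-weight is constant. After stage $k$, the weights agree on all blocks below $k$, and the other blocks have total weight $O(2^{-k})$. Hence $q_0(Z)=p(Z)$. The groups $X_{k_0}^0,X_{k_0}^1$ together contribute between $1$ and $2$ to $D(p\|q_0)$, and everything else contributes $\sum_kO(k^2m_k)$. Thus $1\le D(p\|q_0)<\infty$.

*Step 4: gains offered at arbitrary times.* Let $j$ be a step of stage $k$. After stage $k+1$, its cells contain no live atoms, so $G_n(j)=0$. Until then, its color-zero class contains block $k+2$ and has $p$-weight at least $cm_k$. The imbalance of that class is minus the total imbalance of the cells.

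Suppose $j$ is a transfer step. We claim that the live part of each cell is either empty or has $q/p=1+O(\eta_k)$.

- Before a slice is released in stage $k$, its $W$-atom has $q$-weight $(1+O(\eta_k))m_k/M_k$. Its $L_i$-part has $q$-weight $O(\zeta_km_k/M_k)$ and $p$-weight $(1+O(\eta_k))m_k/M_k$.
- After release, only the slice of $L_2$ remains live in these cells, and (7) gives the required ratio.
- In stage $k+1$, corresponding atoms of $X_{k+1}^0,X_{k+1}^1,U_k$ cease to be live simultaneously. The ratio therefore stays $1+O(\eta_k)$.

Including the color-zero class, we obtain at all times
$$G_n(j)\le Cm_k\eta_k^2.\tag{8}$$

Suppose instead that $j$ is a reset or release step. Bound the contribution of its cells by the sum of the divergences of their atoms. By Steps 2 and 3, the relevant slice of each group contributes $O(k^2m_k/M_k)$. The only exception is $X_k^i$ before its transfer phase ends, when the contribution is $O(m_kd_k/M_k)=O(1/M_k)$. The color-zero class has imbalance $O(m_k/M_k)$ and contributes $O(m_k/M_k^2)$. Hence
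$$G_n(j)\le\frac C{M_k}\ \text{ always},\qquad G_n(j)\le\frac{Ck^2m_k}{M_k}\ \text{ after the transfer phase of stage }k.\tag{9}$$

During stage $k$, only steps from stages $k-1$ onward offer any gain. Both $m_{k-1}\eta_{k-1}^2$ and $k^2m_{k-1}/M_{k-1}$ are $O(1/M_{k+1})$. By (8) and (9),
$$\sup_jG_n(j)\le\begin{cases}C/M_k&\text{in the transfer phase of stage }k,\\ C/M_{k+1}&\text{in its reset and release phases.}\end{cases}\tag{10}$$

*Step 5: choosing $\gamma_n$.* Number the phases consecutively, and let $E_i$ be the bound in (10) for phase $i$. This sequence is nonincreasing, and $\sum_{i'\ge i}E_{i'}\le CE_i$. For $n$ in phase $i$, set
$$\gamma_n:=\frac{E_i}n+2\sum_{i'\ge i}E_{i'}.$$
Stage $k$ contributes $O(N_k/M_k+M_k/M_{k+1})=O(k^{-2})$ to $\sum\gamma_n$. This proves (a) for large $k_0$.

For (b), consider three cases.

- If $j<n$, then $G_n(j)\le E_i\le\gamma_n/2$.
- If $j$ lies in a later phase, then $G_n(j)+\gamma_j\le\gamma_n-E_i/n$.
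- If $j$ is one of the finitely many later steps of the same phase, then $\gamma_j<\gamma_n$ and $G_n(j)\le G_n(n)$. Indeed, in a transfer phase, step $j$ either has the same cells as step $n$ or has balanced cells. In the other phases, all remaining slices have identical weights.

Finally, the transfer multipliers are at most $2$. The other multipliers of stage $k$ are at most $\exp(2^{k+1})$, and they occur at times $n\ge N_k\ge cM_k/k^2$. This proves (c) for large $k_0$. ∎

### B.2 Proof of Lemma 5

Set $a_0:=(0,1)$. Fix $j\ge1$, a nonempty finite index set $I\not\ni j$, and $s>0$. For $i\in I$, choose $v_i\perp a_i$ with $a_j\cdot v_i=s$. Let $\kappa_{j,I,s}$ be the law of $\sum_{i\in I}\xi_iv_i$, where the $\xi_i$ are independent and uniform on $[0,1]$. This is a box spline (de Boor et al., 1993), supported within distance $O(s)$ of the origin.

If $Q$ is bounded, $s$-periodic and has mean zero, then for every integrable $\rho$,
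$$\big[(\rho*\kappa_{j,I,s})\,Q(a_j\cdot x)\big]_{a_i}=0\qquad(i\in I).\tag{11}$$
Indeed, averaging over $\xi_i$ leaves $a_i\cdot x$ fixed and averages $Q$ over one period. In particular, if $\rho$ is a probability density, then $a_j\cdot x\bmod s$ is uniform under $\rho*\kappa_{j,I,s}$.

Next, suppose $Q$ has an antiderivative bounded by $\lambda$, and $\rho$ is smooth and compactly supported. Let $\alpha\in(0,\pi/2]$ be the angle between $a$ and $a_j$. Integrating by parts along $a^\perp$ gives
$$\big\|[\rho\,Q(a_j\cdot x)]_a\big\|_1\le\frac{\lambda\|\nabla\rho\|_1}{\sin\alpha}.\tag{12}$$

**Lemma 8 (Multiscale patterns).** *Let $\pi$ be smooth and $1$-periodic, with mean one, and vanishing near the integers. For $s\le1$ and an integer $K\ge2$, let $\pi^{s,K}$ be the $s$-periodic function given by*
$$\pi^{s,K}(y):=\pi(y/\lambda_r)\ \text{ on }\Big[\tfrac{(r-1)s}K,\tfrac{rs}K\Big),\qquad\lambda_r:=\frac{2^{-r}s}{K^2},\quad r=1,\dots,K.$$
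*Let $\rho$ be smooth and supported in the unit disc, and put $Q:=\pi^{s,K}-1$. Then*
$$\big\|[\rho\,Q(a_j\cdot x)]_a\big\|_1\le CK^{-1/2}$$
*for all $a\notin V_j$. If $\rho_{a_j}=0$, the bound holds for all $a$. The constant does not depend on $s$, $K$ or $a$.*

*Proof.* Put $t:=\sin\alpha$. An antiderivative of $Q$ is bounded by $C\lambda_1$, so (12) gives the bound $Cs/(K^2t)$. This covers $a\notin V_j$, and also $t\ge sK^{-3/2}$.

Now suppose $\rho_{a_j}=0$ and $0<t<sK^{-3/2}$; the case $t=0$ is immediate. The marginal is
$$F(y)=\int\rho(ya+va^\perp)\,Q(y\cos\alpha+vt)\,dv,\qquad|y|\le1.$$
It is bounded by $C$. Outside a set of $y$ of measure $CtK/s\le CK^{-1/2}$, the interval $y\cos\alpha+[-t,t]$ lies in a single piece of the pattern, with some index $r$.

For such $y$, integration by parts gives $|F(y)|\le C\lambda_r/t$. On the other hand, $|Q'|\le C/\lambda_r$ on that piece, and $|\rho_a|\le Ct$ because $\rho_{a_j}=0$. Freezing $Q$ at $y\cos\alpha$ therefore gives $|F(y)|\le Ct/\lambda_r$. Each index $r$ accounts for a set of $y$ of measure at most $C/K$. These sets contribute at most
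$$\frac CK\sum_r\min\{\lambda_r/t,\ t/\lambda_r\}\le\frac{4C}K.\qquad∎$$

We now construct the densities $\mu_z$.

*Step 1: the recursion.* Let $R(j)\ge j$ be the last step involving any atom that occurs in steps $1,\dots,j$. This is finite and nondecreasing in $j$. Put $\tau_j:=2^{-j}\min\{1,\theta_1,\dots,\theta_{R(j)}\}/6$.

For each color $c$ of step $j$, choose $\pi_{j,c}\ge0$ as in Lemma 8. Choose them with pairwise disjoint closed supports and with $\int_0^1|\pi_{j,0}-1|\le\tau_j$. Start from a common smooth probability density $\rho_z^0$ supported in the disc of radius $1/2$. Define
$$\rho_z^j:=(\rho_z^{j-1}*\kappa_j)\ \pi_{j,c_j(z)}^{s_j,K_j}(a_j\cdot x),\qquad\kappa_j:=\kappa_{j,\{0,\dots,R(j)\}\setminus\{j\},s_j}.$$
By (11), these are smooth probability densities. At each level there are only finitely many distinct ones.

*Step 2: exact identities.* Suppose $z,z'\in Z_n$ first receive different colors at level $t$. One of them occurs in step $t$ and is live at time $n$. Hence
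$$n\le R(t)\le R(\ell)\qquad\text{for all }\ell\ge t.\tag{13}$$
Assume also that $c_n(z)=c_n(z')$. Before level $t$, the two densities coincide. At each level $\ell\ge t$ with $\ell\ne n$, (11) and (13) show that both $a_n$-marginals are simply convolved with the projection of $\kappa_\ell$. At level $n$, both are convolved and then multiplied by the same function. Thus
$$(\rho_z^\ell)_{a_n}=(\rho_{z'}^\ell)_{a_n}\qquad\text{at every level }\ell.\tag{14}$$

*Step 3: choosing the scales.* Given the earlier levels, choose $K_j$ large and then $s_j$ small, so that the following hold for all $z,z'$.

1. If $c_j(z)=0$, then $\|\rho_z^j-\rho_z^{j-1}\|_1\le2\tau_j$.
2. If $a\notin V_j$, then $\|(\rho_z^j-\rho_z^{j-1})_a\|_1\le2\tau_j$.
3. If $c_j(z)=c_j(z')\ne0$ and $\sigma^\ell:=\rho_z^\ell-\rho_{z'}^\ell$, then $\|(\sigma^j-\sigma^{j-1})_a\|_1\le4\tau_j$ for all $a$.

To see that this is possible, note that $\|\rho*\kappa_j-\rho\|_1\to0$ as $s_j\to0$, while the sup norms of the patterns do not depend on $s_j$ or $K_j$. Condition 1 then follows from the uniformity of $a_j\cdot x\bmod s_j$. Condition 2 follows from Lemma 8. In condition 3, both atoms lie in $Z_j$, so (14) gives $\sigma^{j-1}_{a_j}=0$ and Lemma 8 applies again.

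The supports of the patterns at level $i$ are separated by some distance $\Delta_i>0$. Shrink $s_j$ further, so that $\kappa_j$ is supported within distance $2^{-j}\min\{1/2,\Delta_1/3,\dots,\Delta_{j-1}/3\}$ of the origin.

*Step 4: passing to the limit.* Every atom eventually has color zero. By condition 1, $\rho_z^j$ converges in $L^1$ to a density $\mu_z$ on the unit disc. The convolutions after level $j$ enlarge supports by at most $\Delta_j/3$, which proves (a). Equation (14) proves (b).

For (c), let $t$ be as in Step 2, and let $a$ be a direction that is not excluded. Conditions 1–3 give $\|(\sigma^\ell-\sigma^{\ell-1})_a\|_1\le4\tau_\ell$ at every level. Since $\sigma^{t-1}=0$, (13) yields
$$\|\mu_{z,a}-\mu_{z',a}\|_1\le4\sum_{\ell\ge t}\tau_\ell\le\theta_n.\qquad∎$$

### B.3 Proof of Proposition 6

*Part (a).* By (P2) and Lemma 5(a), the $\mu_z$ are mutually singular. Hence $D(f^\circ\|g_0^\circ)=D(p\|q_0)$.

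In direction $a_n$, the atoms of each cell $A$ have a common marginal, singular to those of all other atoms. The multiplier there is $p(A)/q_{n-1}(A)$. The live atoms of color zero have a common marginal and are balanced in total. The remaining atoms satisfy $q_{n-1}=p$. The multiplier on color zero is therefore one, which proves (a).

*Parts (b) and (c).* Fix $n$ and write $q=q_{n-1}$. For every $\epsilon>0$, there is a finite $S\subset Z_n$ such that
$$\sum_{z\notin S}D(p(z)\|q(z))\le\epsilon,\qquad D(p(A\cap S)\|q(A\cap S))\le D(p(A)\|q(A))+\epsilon\quad\text{for all }A\subset Z_n.$$
To see this, first choose $S_0$ with the first property. If $A$ misses $S_0$, the second follows from subadditivity. Otherwise $q(A\cap S)\ge\min_{S_0}q>0$ for every $S\supset S_0$, and uniform continuity gives the second property once $S$ is large.

Partition $Z_n$ into the at most nine color classes of step $j$. Suppose $\|\mu_{z,a}-\mu_{z',a}\|_1\le\theta$ whenever $z,z'\in S$ lie in the same class. For each class $A$ meeting $S$, put $\nu_A:=\min_{z\in A\cap S}\mu_{z,a}$. Then $\int\nu_A\le1$, and each remainder $\mu_{z,a}-\nu_A$ has mass at most $|S|\theta$. Apply subadditivity to the common parts, the remainders, and the atoms outside $S$:
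$$\Gamma_n(a)\le G_n(j)+10\epsilon+|S|\,\theta\,D(p\|q).\tag{15}$$
For the partition with the single balanced class $Z_n$, the same bound holds with $0$ in place of $G_n(j)$.

The set $S$ depends only on the program, $n$ and $\epsilon$. Take $\epsilon=\epsilon_n/20$ and then $\theta_n$ sufficiently small. Lemma 5(c) and (15) give (b).

For (c), apply (15) with $j=n$ and arbitrary $\epsilon$. Marginals depend continuously on the direction in $L^1$. By Lemma 5(b), we may therefore let $\theta\to0$ as $a\to a_n$. Letting $\epsilon\to0$ completes the proof. ∎

### B.4 Proof of Theorem 7

Take the program of Lemma 4. Choose a decreasing positive sequence $\epsilon_n\le\gamma_n/6$, with $2\epsilon_n$ smaller than the gap in Lemma 4(b), and apply Proposition 6. For $t\in[0,\pi/2]$, define
$$\omega_n(t):=\epsilon_nt+\sup\{\Gamma_n(a)-\Gamma_n(a_n):a\in V_n,\ \angle(a,a_n)\le t\}.$$
This function is nondecreasing and tends to zero as $t\to0$. It is at most $(1+\pi/2)\epsilon_n<\gamma_n/2$.

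*Step 1: the markers.* Let $O_j$ be the open disc with center $(3+2^{-j},0)$ and radius $2^{-j}/10$. In every direction $a_n$, these discs and the unit disc have pairwise disjoint projections.

Choose a smooth $\chi_j\ge0$ of mass $\gamma_j/\log2$, compactly supported in $O_j$. For a small $s=s(j)$, set
$$b_j:=\chi_j*\kappa_{j,\{0,\dots,j-1\},s},\qquad f^{(j)}:=b_j\,\big(1+Q_j(a_j\cdot x)\big).$$
Here $Q_j$ is an $s$-periodic, mean-zero function with values $\pm1$, specified in Step 3. Both functions are supported in $O_j$ and have the same mass.

Write $\beta_j(a):=D(f^{(j)}_a\|b_{j,a})$. Since $a_j\cdot x\bmod s$ is uniform under $b_j$,
$$\beta_j(a)\le D(f^{(j)}\|b_j)=\beta_j(a_j)=\gamma_j.$$
Below we use the elementary bound $D(u\|v)\le\|u-v\|_1$, valid when $0\le u\le2v$.

*Step 2: distant directions.* Let $\widetilde Q$ be the periodic mean-zero function with $\widetilde Q''=Q_j$. Then $|\widetilde Q'|\le s$ and $|\widetilde Q|\le s^2$. For $a\notin V_j$, two integrations by parts give
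$$f^{(j)}_a-b_{j,a}=(a_j\cdot a^\perp)^{-2}\big[(\partial_{a^\perp}^2b_j)\,\widetilde Q(a_j\cdot x)\big]_a.$$
The derivatives of $b_j$ are bounded independently of $s$. Thus this function and its derivative in the angle of $a$ have $L^1$ norm $O(s)$, uniformly in $a\notin V_j$ and in the choice of $Q_j$. By (11), it vanishes at $a_i$ for $i<j$. We can therefore fix $s$ so that
$$\beta_j(a)\le2^{-j}\epsilon_j\quad(a\notin V_j),\qquad\beta_j(a)\le2^{-j}\epsilon_j\,\angle(a,a_i)\quad(a\in V_i,\ 1\le i<j).\tag{16}$$

*Step 3: nearby directions.* Choose $\pi/2=t_0>t_1>\cdots$ tending to zero, with $\omega_j(t_{r-1})<2^{-r}\gamma_j$ for $r\ge1$. Divide one period into intervals $I_r$ of lengths $2^{-r}s$. On $I_r$, let $Q_j$ consist of complete symmetric square waves of wavelength $\lambda_r$. Take the $\lambda_r$ decreasing and so small that
$$\lambda_r\|\nabla b_j\|_1/\sin t_r\le2^{-r}\gamma_j.$$

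Suppose $t=\angle(a,a_j)\in[t_r,t_{r-1}]$. Split the marker according to whether $a_j\cdot x\bmod s$ lies in $I_1\cup\dots\cup I_{r-1}$. The part where it does has total divergence $(1-2^{1-r})\gamma_j$. By (12), the marginal divergence of the other part is at most $2^{-r}\gamma_j$. Subadditivity yields $\beta_j(a)\le(1-2^{-r})\gamma_j$. Hence
$$\beta_j(a)<\gamma_j-\omega_j\big(\angle(a,a_j)\big)\qquad\text{for every }a\ne a_j.\tag{17}$$

*Step 4: the greedy run.* Define
$$f:=f^\circ+\sum_jf^{(j)},\qquad g_n:=g_n^\circ+\sum_{j\le n}f^{(j)}+\sum_{j>n}b_j.$$
These functions have the same finite mass and lie in a common compact set.

In direction $a_n$, the components have disjoint projections. The update (1) advances the program and fits marker $n$. It leaves the earlier markers unchanged because they are already fitted, and the later ones unchanged by (11). It thus maps $g_{n-1}$ to $g_n$, with gain $G_n(n)+\gamma_n$.

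In any other direction $a$, subadditivity bounds the gain by $\Gamma_n(a)+\sum_{j\ge n}\beta_j(a)$. We apply Proposition 6(b) and (16) in three cases.

- If $a$ lies in no arc, the gain is at most $2\epsilon_n<\gamma_n$.
- If $a\in V_j$ with $j\ne n$, it is at most $G_n(j)+\gamma_j\mathbf 1\{j>n\}+2\epsilon_n<G_n(n)+\gamma_n$.
- If $a\in V_n$ and $t=\angle(a,a_n)>0$, it is at most $\Gamma_n(a_n)+\omega_n(t)+\beta_n(a)$. By (17), this is less than $G_n(n)+\gamma_n$.

Hence $a_n$ is the unique best direction at step $n$.

Finally, $D(f\|g_0)=D(p\|q_0)+\sum_j\gamma_j$ is finite and at least $1$. The total gain over all steps is at most $2\sum_n\gamma_n\le\varepsilon$. Therefore $D(f\|g_n)\ge(1-\varepsilon)D(f\|g_0)$ for every $n$. The marker multipliers are at most $2$, so Lemma 4(c) gives $h_n\le\exp(n^\varepsilon)$. Dividing by the common mass produces probability densities and changes neither the directions nor the multipliers. ∎
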